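\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\hb}{\bar h}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Asymptotic Normality of the Hinge-Loss\\ Support Vector Machine at the Bayes Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Limit theorems for nonparametric support vector machines (SVMs) usually replace the hinge loss by a smooth loss and the Bayes rule by a regularized target. This article does neither. It treats the hinge-loss SVM with a fixed Mat\'ern kernel of any integer Sobolev order $s>d/2$ on $\R^d$ and a regularization parameter $\lambda_n\to0$. Under local smoothness assumptions, the decision boundary of the SVM is shown to be asymptotically normal around the Bayes boundary. To first order, it coincides with the boundary of a second-order kernel classifier whose bandwidth is proportional to $\lambda_n^{1/(2s+1)}$. This also yields the excess misclassification risk with exact bias and variance constants. The resulting rate $n^{-4/(d+4)}$ is the square of what a comparison with the hinge risk could give at best for the same SVM. The proof identifies the margin of the SVM with the solution of an obstacle problem of order $2s$. The equivalent kernel is the Green's function of the linearized problem.
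\end{abstract}

\section{Introduction}

In binary classification, the optimal rule is determined by the \emph{Bayes boundary}, the set of inputs at which both labels are equally likely. A support vector machine estimates this set by the zeros of the function $f_n$ which solves
\begin{equation}\label{svm}
 \min_{f\in H}\;\frac1n\sum_{i=1}^n\big(1-Y_if(X_i)\big)_+\,+\,\lambda_n\|f\|_H^2 ,
\end{equation}
where $H$ is a reproducing kernel Hilbert space. For statistical inference, one would like to know the distribution of the error of this estimate.

For linear SVMs, asymptotic normality is due to \cite{koo}. In infinite-dimensional spaces, \cite{hable} proves that $\sqrt n(f_n-f_{P,\lambda_0})$ has a Gaussian limit if the hinge loss is replaced by a twice differentiable loss and $\lambda_n$ tends fast enough to some $\lambda_0>0$. Here $f_{P,\lambda_0}$ minimizes the regularized population risk. Confidence sets and the bootstrap in that setting are treated in \cite{hable2} and \cite{ch}. Thus the original SVM is excluded, and the target is not the Bayes rule. \cite{hable} asks whether assumptions like Tsybakov's noise condition permit asymptotic normality around the unregularized target.

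For smooth losses, vanishing regularization is well understood through equivalent kernels \citep{silverman,shang}. For the hinge loss, the unregularized minimizer is the discontinuous Bayes rule itself \citep{lin}, and the risk is linear in $f$ as long as $|f|\le1$. So there is no smooth target and no Hessian to expand around. The available results, such as \cite{ss} and \cite{bbm}, are upper bounds on the risk. They control the excess hinge risk and then apply the inequality of \cite{zhang}. Exact risk expansions are known for rules defined by explicit local averages, namely kernel classifiers \citep{hk} and nearest neighbor classifiers \citep{samworth,cbs}. To my knowledge, no such expansion and no limit law around the Bayes boundary is known for (\ref{svm}) with a fixed infinite-dimensional $H$.

Both are obtained here for Mat\'ern kernels of integer order $s$. Let $g$ be the difference of the two weighted class densities and $x_0$ a point of the Bayes boundary $\{g=0\}$. Near $x_0$, the SVM passes from $-1$ to $1$ in a layer of width proportional to
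\[
 h=\big(2\lambda_n/|\nabla g(x_0)|\big)^{1/(2s+1)} .
\]
It follows a universal profile and has Gaussian fluctuations around it. If $x_0+\hat t_ne$ is a zero of $f_n$ on a transversal segment with direction $e$, it will be shown that
\[
 \hat t_n=-\frac{1}{\partial_eg(x_0)}\cdot\frac1{nh^d}\sum_{i=1}^nY_i\,K\Big(\frac{X_i-x_0}{h}\Big)+o_P\Big(h^2+\frac1{\sqrt{nh^d}}\Big).
\]
In coordinates adapted to the boundary, $K$ depends only on $d$ and $s$. It is not the Mat\'ern kernel, and it vanishes outside the margin. Our assumptions imply Tsybakov's condition with exponent one locally. In this setting, the result answers Hable's question for the decision boundary of the hinge-loss SVM, with rate $\sqrt{nh^d}$ in place of $\sqrt n$.

Section \ref{sec-setup} fixes the setting. Section \ref{sec-main} states the results, Section \ref{sec-sketch} outlines their proof, and Section \ref{sec-concl} concludes. Complete proofs are given in the appendix.

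\section{Support Vector Machines}\label{sec-setup}

Let $(X_i,Y_i)$, $i\ge1$, be independent with distribution $P$ on $\R^d\times\{-1,1\}$. Fix an integer $s>d/2$ and the Mat\'ern kernel
\[
 k(x,x')=(2\pi)^{-d}\int e^{i\langle\xi,x-x'\rangle}(1+|\xi|^2)^{-s}\,d\xi .
\]
Its reproducing kernel Hilbert space $H$ is the Sobolev space $H^s(\R^d)$ with $\|f\|_H^2=\sum_{j=0}^s\binom sj\int|\nabla^jf|^2$, where $\nabla^jf$ is the tensor of derivatives of order $j$. Other length scales and normalizations only rescale $x$ and $\lambda_n$. For odd $d$ and $s=(d+1)/2$, this is the Laplace kernel. The \emph{SVM} $f_n$ is the unique solution of (\ref{svm}).

Two assumptions are made throughout.
\begin{itemize}
\item[(A)] On an open set $U\subset\R^d$, the measures $P(X\in\cdot\,,Y=\pm1)$ have positive continuous densities $p_\pm$. The function $g=p_+-p_-$ is twice continuously differentiable, and $\nabla g\ne0$ on $\Sigma=\{x\in U:g(x)=0\}$.
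\item[(B)] The sequence $\lambda_n$ is deterministic, and $\hb=(2\lambda_n)^{1/(2s+1)}$ fulfills $\hb\to0$ and $n\hb^{d+2}/\log n\to\infty$.
\end{itemize}
Nothing is assumed about $P$ outside $U$. Put $p=p_++p_-$. As in \cite{samworth}, the misclassification risk is evaluated on compact sets $A\subset U$:
\[
 \mathcal R_A(f)=P\big(X\in A,\ \sign f(X)\ne Y\big),\qquad \mathcal R_A^*=\mathcal R_A(g),
\]
where $\sign0=1$. Weak convergence is denoted by $\leadsto$.

\section{Asymptotic Normality}

\subsection{Main Results}\label{sec-main}

The results involve two objects which do not depend on $P$. The first is the \emph{profile} $\phi$, the minimizer of
\begin{equation}\label{I}
 I(\phi)=\int_0^\infty\Big(\tfrac12\phi^{(s)}(u)^2+u\big(1-\phi(u)\big)\Big)\,du
\end{equation}
among all odd $\phi\in H^s_{\rm loc}(\R)$ with $\phi\le1$ on $[0,\infty)$. By Proposition \ref{prop-profile}, $\phi'(0)>0$ and there is a smallest $b<\infty$ with $\phi=1$ on $[b,\infty)$. The set $T=\{t\in(-b,b):|\phi(t)|=1\}$ is discrete in $(-b,b)$, the distribution
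\begin{equation}\label{m}
 m=u\,du-(-1)^s\phi^{(2s)}
\end{equation}
is a locally finite signed measure, and $c_t:=-m(\{t\})/\phi''(t)>0$ for $t\in T$.

The second is a Green's function. Write $z=(z',u)\in\R^{d-1}\times\R$, regard $\phi$ as a function on $\R^d$, and let $\Gamma=\{z:|\phi(u)|=1\}$. Define
\begin{equation}\label{B}
 \B(v,\psi)=\int\nabla^sv\cdot\nabla^s\psi\,dz+\sum_{t\in T}c_t\int\partial_uv(z',t)\,\partial_u\psi(z',t)\,dz' .
\end{equation}
The set $\V$ of all $v\in H^s(\R^d)$ with $v|_\Gamma=0$ and $\B(v,v)<\infty$ is a Hilbert space under $\B$ with continuous point evaluations. Define $G_z\in\V$ and the \emph{equivalent kernel} $K$ by
\[
 \B(G_z,v)=v(z)\quad\forall\,v\in\V,\qquad\qquad K=G_0/\phi'(0).
\]
The function $K$ is even, decays exponentially and has integral $1$. The moment $\kappa_s=\int u^2K\,dz$ is positive and depends only on $s$ (Lemmas \ref{lem-green} and \ref{lem-moments}).

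For $x_0\in\Sigma$, rotate the coordinates so that $\nabla g(x_0)=a\,e_d$ with $a=|\nabla g(x_0)|$, and put
\begin{equation}\label{scales}
 h=\Big(\frac{2\lambda_n}{a}\Big)^{\frac1{2s+1}},\quad \eps=\frac1{\sqrt{nh^{d+2}}},\quad \delta=h+\eps,\quad Z_i=\frac{X_i-x_0}h .
\end{equation}
The first theorem describes the SVM inside its margin.

\begin{theorem}\label{thm-process}
Let $x_0\in\Sigma$. For every $z=(z',u)\in\R^d$,
\begin{equation}\label{bahadur}
 f_n(x_0+hz)=\phi(u)+\frac1{anh^{d+1}}\sum_{i=1}^nY_iG_z(Z_i)-\int y_dG_z(y)\,dy+o_P(\delta).
\end{equation}
If $\sqrt{nh^{d+4}}\to\tau\in[0,\infty)$, then
\[
 \sqrt{nh^{d+2}}\,\big(f_n(x_0+h\,\cdot)-\phi\big)\;\leadsto\;\mathbb H
\]
in $C(\R^d)$ with locally uniform convergence. Here $\mathbb H$ is a Gaussian process with
\[
 \E\,\mathbb H(z)=\frac{\tau}{2a}\int G_z(y)\,y^{\sf T}\nabla^2g(x_0)y\,dy,\qquad
 \mathrm{Cov}\big(\mathbb H(z),\mathbb H(\tilde z)\big)=\frac{p(x_0)}{a^2}\int G_zG_{\tilde z}.
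\]
\end{theorem}

For the decision boundary, let $\partial_\perp^2g$ be the second derivative of $g$ in the direction normal to $\Sigma$, and define on $\Sigma$
\[
 \beta=\frac{\kappa_s}2\Big(\partial^2_\perp g+\frac{4s+1}{2s-1}\big(\Delta g-\partial_\perp^2g\big)\Big).
\]

\begin{theorem}\label{thm-boundary}
Let $\{x_0+te:|t|\le r\}\subset U$ be a segment which meets $\Sigma$ exactly in $x_0$, with $\partial_eg(x_0)\ne0$. With probability tending to one, $f_n$ has a zero on it. Uniformly over all such zeros $x_0+\hat t_ne$,
\begin{equation}\label{equiv}
 \hat t_n=-\frac{\hat g_n(x_0)}{\partial_eg(x_0)}+o_P(h\delta),\qquad\text{where}\quad \hat g_n(x_0)=\frac1{nh^d}\sum_{i=1}^nY_iK(Z_i).
\end{equation}
If $\sqrt{nh^{d+4}}\to\tau\in[0,\infty)$, then
\[
 \sqrt{nh^d}\;\hat t_n\;\leadsto\;\mathcal N\Big(-\frac{\tau\beta(x_0)}{\partial_eg(x_0)}\,,\ \frac{p(x_0)\int K^2}{(\partial_eg(x_0))^2}\Big).
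\]
For finitely many distinct points of $\Sigma$, the convergence is joint and the limits are independent.
\end{theorem}

Let $S$ be the surface measure on $\Sigma$, which is the counting measure if $d=1$.

\begin{theorem}\label{thm-risk}
Let $A\subset U$ be compact with $S(\Sigma\cap\partial A)=0$. Then
\[
 \E\,\mathcal R_A(f_n)-\mathcal R^*_A=B_1\hb^4+\frac{B_2}{n\hb^d}+o\Big(\hb^4+\frac1{n\hb^d}\Big),
\]
where
\[
 B_1=\frac12\int_{\Sigma\cap A}\beta^2\,|\nabla g|^{-1-\frac4{2s+1}}\,dS,\qquad
 B_2=\frac{\int K^2}2\int_{\Sigma\cap A}p\,|\nabla g|^{-1+\frac d{2s+1}}\,dS .
\]
\end{theorem}

If $B_1>0$, the best sequence permitted by (B) is therefore
\[
 \lambda_n\sim\frac12\Big(\frac{dB_2}{4B_1n}\Big)^{\frac{2s+1}{d+4}},
\]
and the excess risk is then of exact order $n^{-4/(d+4)}$, whatever the order $s$ of the kernel. For $\tau=0$, the limit in Theorem \ref{thm-boundary} is centered. Together with any consistent estimators of $p(x_0)$ and $\nabla g(x_0)$, it gives asymptotically exact confidence intervals for the point where a segment crosses the Bayes boundary.

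\begin{example}[Order one]\label{ex1}
Let $d=s=1$, so that $k(x,x')=\frac12e^{-|x-x'|}$. Then $b^3=3$, $\phi(bt)=(3t-t^3)/2$ for $|t|\le1$, and $K(u)=(b-|u|)_+/b^2$. The SVM locates the boundary like the triangular kernel rule with half-width $(6\lambda_n/|g'(x_0)|)^{1/3}$.
\end{example}

\begin{example}[Order two]\label{ex2}
Let $s=2$ and $d\le3$. Then $b^5=45$ and $\phi(bt)=(15t-10t^3+3t^5)/8$ for $|t|\le1$. The function $G_z$ is the Green's function of a clamped plate occupying the slab $\{|u|<b\}$, and $\kappa_2=2b^2/15$. For $d=1$, $K(u)=(b-|u|)_+^2(b+2|u|)/b^4$.
\end{example}

\begin{remark}[Comparison with the hinge risk]
Let $S(\Sigma\cap A)>0$ in Theorem \ref{thm-risk}. Where $|f|\le1$, the excess hinge risk has density $|g|\,|f-\sign g|$. By Theorem \ref{thm-process} and Fatou's lemma, the expected excess hinge risk of $f_n$ is thus at least $c\hb^2$. For the above $\lambda_n$, this bound is of order $n^{-2/(d+4)}$, and under (B) it is always of larger order than $n^{-2/(d+2)}$. Hence Zhang's inequality cannot give the rate $n^{-4/(d+4)}$ anywhere in this range.
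\end{remark}

\subsection{Supplements and Sketch of the Proof}\label{sec-sketch}

A transition from $-1$ to $1$ over a distance $h$ costs about $\lambda_nh^{1-2s}$ in penalty and $ah^2$ in hinge risk, per unit of boundary area. This explains (\ref{scales}). On this scale, values $|f|>1$ are charged at rate $1/h$, so the kinks of the loss turn into the constraint $|f|\le1$. The proof has four steps.
\begin{enumerate}
\item Show that the profile touches $\pm1$ only in a non-degenerate way. For $s\ge3$, there are infinitely many isolated touching points. Their non-degeneracy is what makes the limit problem linear.
\item Construct the Green's function and compute its moments.
\item Show that the rescaled SVM is within $O_P(\delta)$ of $\phi$. The kinks supply the coercivity which is usually provided by a Hessian.
\item Linearize by deforming the input space. Such deformations hardly change the cost of $|f|>1$, so the dual coefficients of the SVM never have to be analyzed.
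\end{enumerate}

Several ingredients are borrowed from other fields. Differentiation of obstacle problems goes back to \cite{mignot}. Accumulating touching points are known from optimal control \citep{robbins}, and the sum in (\ref{B}) is a curvature term of the type found by \cite{kawasaki}. Step 1 uses Budan--Fourier sign counting \citep{bs} and an extremal density of \cite{bohman}. Step 3 uses exponential weights in the manner of \cite{agmon}.

\section{Conclusions}\label{sec-concl}

With a Mat\'ern kernel and vanishing regularization, the hinge-loss SVM places its decision boundary like a second-order kernel classifier. The local bandwidth is set by $\lambda_n$ and by the slope of $g$. This gives asymptotic normality around the Bayes boundary and the exact excess risk, without any smoothing of the loss. The proof relies on the norm of $H$ being given by a differential operator. Kernels of fractional order, the Gaussian kernel and data-driven choices of $\lambda_n$ are not covered.

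\section{Appendix: Proof of the Main Results}

Constants $c,C>0$ do not depend on $n$ and are uniform for $x_0$ in compact subsets of $U$. An event is called \emph{overwhelming} if its complement has probability $O(n^{-k})$ for every $k$.

\subsection{Preparations}

For $R\ge1$, let $\omega(z)=\exp(-\sqrt{1+|z|^2/R^2})$. Then
\begin{equation}\label{weight}
 |\nabla^j\omega|\le CR^{-j}\omega,\qquad 1\le j\le s,
\end{equation}
so $\omega$ varies by a bounded factor on cubes of fixed size, uniformly in $R$. For any weight $\omega$, put $\|v\|_\omega^2=\sum_{j\le s}\int\omega|\nabla^jv|^2$. Define
\[
 \En_h(v,\psi)=\sum_{j=0}^s\binom sjh^{2(s-j)}\int\nabla^jv\cdot\nabla^j\psi,\qquad h\ge0 .
\]

\begin{lemma}\label{lem-garding}
Let $\omega>0$ be any smooth function with (\ref{weight}), let $hR\le1$ and $\|v\|_\omega<\infty$. Then, with $C$ independent of $R$,
\[
 \En_h(v,\omega v)\ge\frac12\int\omega|\nabla^sv|^2-CR^{-2s}\int\omega v^2 .
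\]
\end{lemma}
\begin{proof}
By scaling, let $R=1$ and $h\le1$. Terms in which a derivative falls on $\omega$ are bounded by $C\int\omega|\nabla^iv||\nabla^jv|$ with $i<j\le s$. On each unit cube, apply Young's inequality and $\|v\|_{H^{s-1}}\le\eta\|\nabla^sv\|_2+C_\eta\|v\|_2$.
\end{proof}

Next, let $y\in C^{2s-2}$ be piecewise smooth on an interval, with each of $y,\dots,y^{(2s)}$ having locally finitely many zeros. A point is \emph{regular} if $y$ is smooth near it and none of these functions vanishes there. At such a point, let $\sigma_j=1$ if $y^{(j)}y^{(j+1)}<0$ and $\sigma_j=0$ otherwise, and put $N_y=\sum_{j=0}^{2s-1}\sigma_j$. Let $Z$ count the sign changes of a function or measure between two regular points $\alpha<\alpha'$. Then
\begin{equation}\label{rolle}
 Z(y^{(j+1)})\ge Z(y^{(j)})+\sigma_j(\alpha')-\sigma_j(\alpha),\qquad 0\le j<2s .
\end{equation}
Indeed, $k\ge1$ sign changes of $y^{(j)}$ give $k$ increments of alternating sign. A further one precedes them if $\sigma_j(\alpha)=0$, and a further one follows if $\sigma_j(\alpha')=1$. The case $k=0$ is immediate. Two more elementary facts will be used.
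\begin{itemize}
\item[(S1)] Just left of a zero of $y^{(j)}$, $\sigma_j=1$. Just right of it, $\sigma_j=0$.
\item[(S2)] Where $(-1)^sy\,y^{(2s)}<0$, the number $N_y$ has the parity of $s+1$.
\end{itemize}

\subsection{The Profile}

\begin{proposition}\label{prop-profile}
Problem (\ref{I}) has a unique minimizer $\phi$, and $b<\infty$. Furthermore:
\begin{itemize}
\item[(a)] $\phi\in W^{2s-1,\infty}(\R)$, $\phi'(0)>0$, and $0<\phi\le1$ on $(0,\infty)$.
\item[(b)] The distribution $m$ is an odd measure which is nonnegative on $(0,\infty)$ and has support $\{|\phi|=1\}$.
\item[(c)] $T$ has no accumulation point in $(-b,b)$, and $m(\{t\})\phi''(t)<0$ for $t\in T$. The set $T$ is empty for $s\le2$ and infinite for $s\ge3$.
\end{itemize}
\end{proposition}
\begin{proof}
Write $w=1-\phi$ on $[0,\infty)$.

\emph{Part 1: Existence and optimality conditions.} A bound on $I$ bounds $\phi$ in $H^s_{\rm loc}$, so a minimizer exists by lower semicontinuity. Two minimizers have the same $s$-th derivative. Their difference is thus an integrable polynomial, hence $0$. One-sided variations show that $m$ vanishes near $0$ and that, on $(0,\infty)$,
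\begin{equation}\label{EL}
 (-1)^sw^{(2s)}=m-u\,du,\qquad m\ge0,\qquad m(\{w>0\})=0 .
\end{equation}
In particular, $\phi^{(2s-1)}$ is locally bounded. Conversely, these conditions are sufficient for an admissible $w$ with compact support, because they imply $I(\tilde\phi)-I(\phi)\ge\int_0^\infty(1-\tilde\phi)\,dm\ge0$ for all admissible $\tilde\phi$. They hold for the functions in Examples \ref{ex1} and \ref{ex2}, with $m(\{b\})=0$ and $m(\{b\})=15/b^3$ respectively. From now on, let $s\ge3$.

\emph{Part 2: Compact support.} For $t\ge1$, let $e(t)$ be the part of the integral (\ref{I}) over $[t,\infty)$. Suppose $e(t)>0$, and put $r=e(t)^{1/(2s+1)}$ and $\Delta=e(t)-e(t+r)$. Compare $w$ with $\chi w$, where the cutoff $\chi$ decreases from $1$ to $0$ on $[t,t+r]$. Interpolation on this interval gives
\[
 e(t+r)\le C\int_t^{t+r}(w^{(s)})^2+Cr^{-2s-1}\Big(\int_t^{t+r}w\Big)^2\le C\Delta .
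\]
So $e(t+r)\le\frac C{C+1}e(t)$. On iteration, the step lengths are summable. Hence $b<\infty$.

If zeros of $w$ accumulated at $t<b$, then $w,\dots,w^{(s-1)}$ would vanish at $t$, and $w1_{[0,t]}$ would be a better competitor. So $T$ is discrete. Between its points, $w$ is a polynomial of degree $2s+1$.

\emph{Part 3: Non-degeneracy.} Let $0<\alpha<\alpha'<b$ be regular. Suppose that $w$ has $k$ zeros in between, of which $k_0$ are atoms of $m$. By (\ref{EL}), $Z(w^{(2s)})=2k_0$. Applying (\ref{rolle}) to $w-\eta$ for small $\eta>0$ gives
\begin{equation}\label{count}
 Z(w')\ge2k+\sigma_0(\alpha')-\sigma_0(\alpha),\qquad
 2k_0\ge Z(w')+\sum_{j=1}^{2s-1}\big(\sigma_j(\alpha')-\sigma_j(\alpha)\big).
\end{equation}
Thus $N_w(\alpha')\le N_w(\alpha)-2(k-k_0)$. Since $\phi$ is odd, (S1) gives $\sigma_2=\sigma_4=\dots=\sigma_{2s-2}=0$ just right of $0$. Hence $N_w\le s+1$ at all regular points.

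For the opposite bound, let $b'<b$ and let $\tilde w$ be the minimizer under the additional constraint $\tilde w=0$ on $[b',\infty)$. It fulfills (\ref{EL}) on $(0,b')$. We claim that it has finitely many zeros there. If they accumulate at $t<b'$, then $\tilde w=0$ on $[t,\infty)$ as in Part 2. If they accumulate at $b'$, so do the zeros of $\tilde w^{(j)}$, $j\le2s-2$. As $(-1)^s\tilde w^{(2s-1)}+u^2/2$ is monotone, $\tilde w^{(2s-1)}$ then tends to $0$ at $b'$, and so do all lower derivatives. In both cases (\ref{EL}) holds on $(0,\infty)$. Then $\tilde w=w$ by Part 1, which contradicts $b'<b$.

Now (S1) and (S2) give $N_{\tilde w}\ge s+1$ just left of $b'$. By (\ref{count}) for $\tilde w$, this holds at all regular points of $(0,b')$. As $b'\uparrow b$, the functions $\tilde w$ form a minimizing family, as comparison with $w(b\,\cdot/b')$ shows. So they converge locally uniformly to $w$. Near a regular point of $w$, they are eventually polynomials of degree $2s+1$, so all derivatives converge there. Therefore $N_w\equiv s+1$.

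Consequently $k_0=k$, and both inequalities in (\ref{count}) are equalities. So every $t\in T$ is an atom of $m$. Suppose that $w''(t)=0$ for some $t\in T\cap(\alpha,\alpha')$. For small $\eta>0$, the function $w'-\eta(u-t)$ then has at least two more sign changes than $w'$. It has the same derivative of order $2s-1$ and the same $\sigma_j$ at $\alpha$ and $\alpha'$. Applying (\ref{rolle}) to it contradicts equality in (\ref{count}). Hence $w''(t)>0$.

If $T$ were finite, (S1) would give $N_w\ge2s-1>s+1$ just left of $b$. This proves (b) and (c). Just right of $0$, the equality $N_w=s+1$ forces $\sigma_0=\sigma_1=1$, so that $w'(0)<0$. Let $u_1$ be the first zero of $w$. For small $\alpha$ and $\alpha'<u_1$, equality in (\ref{count}) gives $Z(w')=0$. So $w$ decreases strictly on $[0,u_1]$.

\emph{Part 4: Positivity.} It remains to show $w<1$ on $[u_1,\infty)$. Let $\Lambda_0$ be the convolution of $\sqrt2\cos(\pi\xi)1_{|\xi|\le1/2}$ with itself. It is the characteristic function of a symmetric density with variance $\pi^2$, and $0\le\Lambda_0\le2(1-|\xi|)_+$. Let $\phi_0$ be the odd primitive of twice this density. Then $\phi_0$ is admissible, and $\int_0^\infty u(1-\phi_0)=\pi^2/2=:M$.

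In this part only, dilate $\phi$ so that also $\int_0^\infty uw=M$. Minimality of the undilated $\phi$ implies $\|\phi^{(s)}\|_2\le\|\phi_0^{(s)}\|_2$. The transform
\[
 \Lambda(\xi)=\int_0^\infty\phi'(u)\cos(u\xi)\,du=1-\xi\int_0^\infty w(u)\sin(u\xi)\,du
\]
fulfills $|\Lambda|\le1+M\xi^2$. By Plancherel's theorem,
$\int_0^\infty\xi^{2s-2}\Lambda^2\le4\int_0^1\xi^4(1-\xi)^2<\frac1{25}$.
So $\int_1^\infty\xi|\Lambda|\le\frac15$ by the Cauchy--Schwarz inequality. For $L=\|\phi''\|_\infty\le\frac2\pi\int_0^\infty\xi|\Lambda|$, it follows that
\[
 ML\le\pi\Big(\frac12+\frac{\pi^2}8+\frac15\Big)<6.1 .
\]
Suppose that $w$ has a local maximum $w(u^*)\ge1$ with $u^*>u_1$. From $w(0)=1$ and $w(u_1)=w'(u_1)=w'(u^*)=0$, we get $u_1\ge\sqrt{2/L}$ and $u^*-u_1\ge2/\sqrt L$. Moreover $w(u^*+t)\ge1-Lt^2/2$. Hence $M\ge\frac43u^*\sqrt{2/L}$, and $ML\ge\frac83(1+\sqrt2)>6.4$. This is a contradiction.
\end{proof}

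\subsection{The Equivalent Kernel}

From now on, $Q$ denotes a cube $4b(k+[0,1)^d)$ with $k\in\mathbb Z^d$. Let $\|\cdot\|_Q$ be the norm of $H^s(Q)$, $\omega_Q=\sup_Q\omega$ and $Q^\circ=Q\cap\{|u|\ge2b\}$. The norm $\|\cdot\|_Q$ dominates a H\"older norm, and Poincar\'e's inequality gives
\begin{equation}\label{poincare}
 \|v\|_Q^2\le C\int_Q|\nabla^sv|^2+C\int_{Q^\circ}v^2 .
\end{equation}
Together with the trace theorem and Fatou's lemma, this shows that $\V$ is a Hilbert space with continuous point evaluations. Let $\V_c$ consist of those $\psi\in\V$ which have compact support in $\{|u|<b\}$. The measure $dz'\otimes m$ is again denoted by $m$.

\begin{lemma}\label{lem-green}
Fix $z\in\R^d$ and a sufficiently large $R$. Then $\|G_z\|_{1/\omega}<\infty$. There are $\psi_k\in\V_c$ and $\theta_k\to0$ such that $\|\psi_k-G_z\|_{1/\omega}\to0$ and
\begin{equation}\label{repr}
 |v(z)-\B(v,\psi_k)|\le\theta_k\|v\|_\omega\qquad\text{whenever }v|_\Gamma=0 .
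\end{equation}
\end{lemma}
\begin{proof}
For $z\in\Gamma$, we have $G_z=0$, so let $z\notin\Gamma$. The bounded weights $\tilde\omega=1/(\omega+\eta)$ fulfill (\ref{weight}) uniformly in $\eta>0$. As $G_z$ vanishes on $\Gamma$, the sum in $\B(G_z,\tilde\omega G_z)$ is nonnegative. For large $R$, Lemma \ref{lem-garding} and (\ref{poincare}) give $c\|G_z\|^2_{\tilde\omega}\le\B(G_z,\tilde\omega G_z)=\tilde\omega(z)G_z(z)$. Let $\eta\to0$.

Let $\chi_k$ be a product of cutoffs in $u$ and $z'$ which is supported in $\{|u|\le b-1/k,\ |z'|\le2k\}$ and equals $1$ outside $M_k=\{|u|\ge b-2/k\}\cup\{|z'|\ge k\}$, with $|\nabla^j\chi_k|\le Ck^j$. Let $v$ vanish for $|u|\ge b$. Poincar\'e's inequality across the two strips of width $2/k$ bounds the $H^s(M_k)$-norm of $\chi_kv$ by $C$ times that of $v$. This also holds with the weights $\omega^{\pm1}$.

Put $\psi_k=\chi_kG_z$. The norm of $G_z$ on $M_k$ with weight $1/\omega$ tends to $0$, so $\|\psi_k-G_z\|_{1/\omega}\to0$. For large $k$,
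\[
 v(z)-\B(v,\psi_k)=\B(\chi_kv,G_z)-\B(v,\chi_kG_z)=\En_0(\chi_kv,G_z)-\En_0(v,\chi_kG_z),
\]
because the sums in (\ref{B}) cancel. The integrands agree outside $M_k$, and the Cauchy--Schwarz inequality gives (\ref{repr}).
\end{proof}

\begin{lemma}\label{lem-moments}
$K$ is even in each coordinate and $\int K=1$. The number $\kappa_s=\int u^2K$ is positive and independent of $d$, and $\int z_i^2K=\frac{4s+1}{2s-1}\kappa_s$ for $i<d$.
\end{lemma}
\begin{proof}
Write $G=G_0$. Symmetry follows from uniqueness. Let $\rho$ be a polynomial. On $\{|u|<b\}$, the distribution $(-\Delta)^s(\rho\phi')$ is the sum of a function $q_\rho$, a polynomial multiple of $m$, and $-\rho\,\partial_um$. Apply it to $\psi\in\V_c$. The second term vanishes, and the third gives $\int\rho\,\partial_u\psi\,dm$, which cancels the sum in $\B(\rho\phi',\psi)$. So $\B(\rho\phi',\psi)=\int q_\rho\psi$, and Lemma \ref{lem-green} yields $\rho(0)\phi'(0)=\int q_\rho G$. With $q=(-1)^s\phi^{(2s-1)}$, we have
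\[
 q_1=1,\qquad q_{z_i^2}=z_i^2+2sq,\qquad q_{u^2}=(4s+1)u^2+2s(2s-1)q .
\]
This proves $\int K=1$ and the relation between the second moments.

Let $v(u)$ solve $\B(v,\psi)=\int u^2\psi$ in the space $\V$ for $d=1$. It solves the same equation for $\psi\in\V_c$ in every dimension, so $\int u^2G=v(0)$ by Lemma \ref{lem-green}. Hence we may assume $d=1$.

Let $u_1$ be the first positive point of $\Gamma$. On $(0,u_1)$, $G$ is a polynomial with $G^{(2s-1)}=(-1)^s/2$, and its lower odd derivatives vanish at $0$. Take a smooth even $y$ with $y=0$ near $0$ and $y=|u|$ for $|u|\ge u_1/2$. The function $\tilde v=u^2\phi'-(2s-1)(u\phi-y)$ vanishes on $\Gamma\cup\{0\}$, and $\tilde v'(t)=t^2\phi''(t)$ on $T$. The same cancellation as above gives
\[
 0=\int G\,\big((2s+2)u^2+(2s-1)(-1)^sy^{(2s)}\big).
\]
Integration by parts shows $\int Gy^{(2s)}=2G^{(2s-2)}(0)$. So it remains to prove
\begin{equation}\label{signG}
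 (-1)^sG^{(2s-2)}(0)<0 .
\end{equation}

Take a smooth even bump $\vartheta\ge0$ with $\int u^2\vartheta=1$ and finite symmetric sets $T_k\uparrow T$. Put $W_k(u)=1/k+\sum_{t\in T_k}c_tr_k^{-3}\vartheta((u-t)/r_k)$, where $r_k\to0$ so fast that $\int W_kG^2\to\sum_Tc_tG'(t)^2$. Let $y_k$ minimize $\frac12\int\big((v^{(s)})^2+W_kv^2\big)-v(0)$ in $H_0^s(-b,b)$. The sequence is bounded, and so is $\int W_ky_k^2$. Hence every weak limit point $v$ vanishes on $T$. Keeping only the odd part of $y_k$ about each $t$ shows $\liminf\int W_ky_k^2\ge\sum_Tc_tv'(t)^2$ along the subsequence. So $v$ minimizes $\frac12\B(v,v)-v(0)$ in $\V$, that is, $y_k\to G$.

On $(0,b)$, $y_k$ is a nontrivial solution of $(-1)^sy_k^{(2s)}=-W_ky_k$. So the convergence holds locally in $C^{2s}(0,u_1)$. By Rolle's theorem and uniqueness for linear differential equations, $y_k,\dots,y_k^{(2s)}$ have finitely many zeros. As $Z(y_k^{(2s)})=Z(y_k)$, (\ref{rolle}) shows that $N_{y_k}$ is nonincreasing. By (S1) and (S2) at $b$, it is at least $s+1$. In the limit, $\sum_{j=0}^{2s-2}\sigma_j\ge s$ for $G$ just right of $0$. There, the $s-1$ terms with odd $j$ vanish by (S1). Hence $\sigma_{2s-2}=1$, which is (\ref{signG}).
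\end{proof}

\subsection{Localization of the SVM}

For $x_0\in\R^d$ and $a>0$, use the notation (\ref{scales}). Put $F(z)=f_n(x_0+hz)$ and
\[
 \nu^\pm=\frac1{anh^{d+1}}\sum_{i:\,Y_i=\pm1}\delta_{Z_i},\qquad\bar\nu^\pm=\E\,\nu^\pm,
\]
where $\delta_{Z_i}$ is the Dirac measure. Where $x_0+hz\in U$, $\bar\nu^\pm$ has density $p_\pm(x_0+hz)/(ah)$. Divide (\ref{svm}) by $ah^{d+1}$ and use $(1-t)_+=1-t+(t-1)_+$. This shows that $F$ minimizes
\begin{equation}\label{J}
 J(F)=\tfrac12\En_h(F,F)-\int F\,d(\nu^+-\nu^-)+\sum_\pm\int(\pm F-1)_+\,d\nu^\pm .
\end{equation}
So there are measures $0\le\mu^\pm\le\nu^\pm$, equal to $0$ on $\{\pm F<1\}$ and to $\nu^\pm$ on $\{\pm F>1\}$, such that
\begin{equation}\label{KKT}
 \En_h(F,\psi)=\int\psi\,d(\nu^+-\nu^-)-\int\psi\,d(\mu^+-\mu^-)\qquad\forall\,\psi\in H^s(\R^d).
\end{equation}

Since $\lambda_n\|f_n\|_H^2\le1$, the norm $\|F\|_{H^s}$ is bounded by a power of $1/h$. So is the total mass of $\nu^\pm$. Hence, if $R\le Ch^{-1/2}$, the points at distance at least $c/h$ from the center of $\omega$ contribute $O(h^k)$, for every $k$, to the weighted integrals below. Such terms are called \emph{negligible}.

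\begin{lemma}\label{lem-crude}
For every compact $A\subset U$, the event $\sup_A|f_n|\le C\hb^{-1/2}$ is overwhelming for some $C$.
\end{lemma}
\begin{proof}
Take $a=1$ and $x_0=0$. Consider the cubes $Q$ for which $hQ$ lies in a fixed compact neighborhood of $A$ in $U$. Put
\[
 a_Q=\|\nabla^sF\|_{L_2(Q)},\qquad \pi_Q=\sum_\pm\int_Q(\mp F)_+\,d\nu^\pm .
\]
By the H\"older embedding, $Q$ can be divided into a fixed number of equal subcubes $Q'$ on each of which $F$ oscillates by at most $\frac12(a_Q+\sup_Q|F|)$. By Chernoff's bound, it is overwhelming that $c\le h\nu^\pm(Q')\le C$ for all $Q'$. On this event, $\inf_{Q'}|F|\le Ch\pi_Q$, whether or not $F$ has a zero in $Q'$. Hence
\begin{equation}\label{supF}
 \sup_Q|F|\le C(a_Q+h\pi_Q).
\end{equation}

Assume that $|f_n|\le Ch^{-\theta}$ on a neighborhood of $A$, where $1\le\theta\le s+\frac12$. This is true for $\theta=s+\frac12$. Then $\int_QF^2\le C(a_Q^2+h^{1-\theta}\pi_Q)$ there. Center $\omega$ at $x/h$, for $x$ in a smaller neighborhood, and take $R^{2s}=C'h^{1-\theta}$ with a large $C'$. Note that $R\le Ch^{-1/2}$. By (\ref{KKT}),
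\[
 \En_h(F,\omega F)\le\sum_\pm\int\omega\,\big(1-(\mp F)_+\big)\,d\nu^\pm .
\]
The error term of Lemma \ref{lem-garding} can be absorbed, which leaves $\sum_Q\omega_Q(a_Q^2+\pi_Q)\le CR^d/h$. Since $R^d\le R^{2s}$, (\ref{supF}) gives
\[
 |f_n(x)|\le C(h^{-\theta/2}+h^{1-\theta})\le Ch^{\frac12-\theta}.
\]
After $2s$ such steps, the exponent is $\frac12$.
\end{proof}

Now let $x_0$ range over a compact subset of $U$. Let $D$ be the union of the cubes $Q\subset\{|z|\le r_0/h\}$, where $r_0>0$ is small and fixed. Let $\Omega_n$ be the event of Lemma \ref{lem-crude} for a compact set containing all sets $x_0+hD$. The function $F$ is compared with a reference function $\Phi$ in two cases.
\begin{itemize}
\item[(I)] $x_0\in\Sigma$ and $\nabla g(x_0)=ae_d$. Put $\Phi=\phi$ and $\gamma(z)=u$, and let $m=m^+-m^-$ be as in (\ref{m}).
\item[(II)] $g(x_0)>0$ and $a=1$. Put $\Phi=1$, $\gamma(z)=\max\{1,g(x_0+hz)/h\}$ on $D$ and $\gamma=0$ elsewhere, $m=m^+=\gamma\,dz$ and $m^-=0$.
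\end{itemize}
In both cases, $\En_0(\Phi,\psi)=\int\gamma\psi\,dz-\int\psi\,dm$. Moreover, $m^\pm$ is carried by $\{\Phi=\pm1\}$, and $|m|\ge c\,dz$ on $Q^\circ$ for every $Q\subset D$.

For $Q\subset D$, let $\mathcal F_Q$ be the class of all functions
\[
 1_Q\,\zeta\cdot\big(v-t(1\pm\Phi)\big)_+\qquad\text{with }\ \|\zeta\|_Q\le1,\ \|v\|_Q\le1,\ t\ge0 .
\]
Define
\[
 \Xi_Q(\eta)=\frac1\eps\max_\pm\ \sup\Big\{\Big|\int f\,d(\nu^\pm-\bar\nu^\pm)\Big|:\ f\in\mathcal F_Q,\ \|f\|_\infty\le\eta\Big\}
\]
and $\Xi_Q=\Xi_Q(\infty)$. As $v=v_+-(-v)_+$, these variables also control the linear terms $\int_Qv\,d(\nu^\pm-\bar\nu^\pm)$.

\begin{lemma}\label{lem-emp}
Uniformly in $Q\subset D$ and in large $n$, $\E\,\Xi_Q(\eta)\to0$ as $\eta\to0$, and
\[
 \mathbb P\Big(\Xi_Q>C\big(1+\sqrt x+x/\sqrt{nh^d}\big)\Big)\le2e^{-x}\qquad\forall\,x>0 .
\]
In particular, all moments of $\Xi_Q$ are bounded.
\end{lemma}
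\begin{proof}
The unit ball of $H^s(Q)$ has sup-norm entropy $O(\eta^{-d/s})$ \citep{birman}. As $|v|\le C$, the function $t(1\pm\Phi)$ may be truncated at $C$. For each sign, the truncated functions are totally ordered. Any two of them thus fulfill $\|f_1-f_2\|^2_{L_2(\tilde P)}\le C|\int f_1\,d\tilde P-\int f_2\,d\tilde P|$, so their covering numbers are $O(\eta^{-2})$ for every probability measure $\tilde P$. Since $d/s<2$, the separable class $\mathcal F_Q$ has a finite uniform entropy integral relative to the envelope $C1_Q$.

We have $\mathbb P(Z_i\in Q)\le Ch^d$, and $\eps^{-1}(\nu^\pm-\bar\nu^\pm)$ is $a^{-1}h^{-d/2}$ times a standard empirical process. The maximal inequality in \cite[Theorem 2.14.1]{vw} bounds $\E\,\Xi_Q(\eta)$ by a constant times the entropy integral up to $\min\{C\eta,1\}$. The tail bound is then Talagrand's inequality \citep{bousquet} for bounded summands with variance at most $Ch^d$.
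\end{proof}

Put $r_Q=\sup_Q|g(x_0+hz)/(ah)-\gamma(z)|$ and
\[
 \xi_n(\psi)=\int\psi\,d(\nu^+-\nu^-)-\int\gamma\psi\,dz,\qquad
 \Theta_n^2=h^2+\sum_{Q\subset D}\omega_Q\big(r_Q^2+\eps^2\Xi_Q^2\big).
\]
For fixed $R$, the Cauchy--Schwarz inequality over the cubes gives
\begin{equation}\label{xi}
 |\xi_n(\psi)|\le C\,\Theta_n\|\psi\|_{1/\omega},
\end{equation}
the part outside $D$ being negligible.

\begin{proposition}\label{prop-apriori}
Fix a sufficiently large $R$, and put $V=F-\Phi$ and
\[
 \Pi=\int_D\omega|V|\,d|m|+\frac1h\int_D\omega(|F|-1)_+\,dz .
\]
In both cases, $\|V\|_\omega^2+\Pi\le C\Theta_n^2$ on $\Omega_n$ for all large $n$.
\end{proposition}
\begin{proof}
In this proof, only the constants $C_R$ depend on $R$.

\emph{Part 1.} We show that, for some $c_0>0$ and all $Q\subset D$,
\begin{equation}\label{dom}
 \int_Q\omega(\pm F-1)_+\,dm^\pm\le(1-2c_0)\int_Q\omega(\pm F-1)_+\,d\bar\nu^\pm+C\omega_Q\big(h\|V\|_Q+h^2\big).
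\end{equation}
In Case (II), this follows from $g\le p_+-c$. In Case (I), consider the upper sign. On $D\cap\{u>b\}$, $m^+$ has density at most $r_0/h$, so $m^+\le\bar\nu^+/4$ there if $r_0$ is small. The rest of $m^+$ is $dz'$ times a finite measure on $[0,b]$, and it vanishes if $s=1$. Let $s\ge2$. On the support of $m^+$, $\phi=1$ and $\phi'=0$. So, for $z$ in this support,
\[
 (F(z)-1)_+\le\big(F(z+te_d)-1\big)_++|V(z+te_d)-V(z)|+Ct^2 .
\]
By the trace theorem for $\partial_uV$, the $z'$-integral of the middle term over $Q$ is at most $Ct\|V\|_Q$. Average over $0\le t\le Lh$ and integrate. The first term contributes at most $\frac C{Lh}\int_Q\omega(F-1)_+\,dz$. For a large constant $L$, this is at most $\frac14\int_Q\omega(F-1)_+\,d\bar\nu^+$. This proves (\ref{dom}).

\emph{Part 2.} Subtract the equation of $\Phi$ from (\ref{KKT}) and take $\psi=\omega V$:
\[
 \En_h(V,\omega V)=\xi_n(\omega V)-(\En_h-\En_0)(\Phi,\omega V)+\sum_\pm\int\omega\,(\pm V)\,d(m^\pm-\mu^\pm).
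\]
The first two terms are at most $C_R\Theta_n\|V\|_\omega$. As $|\Phi|\le1$,
\[
 \int\omega\,(\pm V)\,d\mu^\pm\ge\int\omega(\pm F-1)\,d\mu^\pm=\int\omega(\pm F-1)_+\,d\nu^\pm .
\]
Here $(\pm F-1)_+=(\pm V-(1\mp\Phi))_+$. So replacing $\nu^\pm$ by $\bar\nu^\pm$ on $Q$ costs at most $C\omega_Q\eps\,\Xi_Q\|V\|_Q$. On the support of $m^\pm$,
\[
 \pm V\le(1+c_0)(\pm F-1)_+-c_0|V| .
\]
Since $(1+c_0)(1-2c_0)\le1-c_0$, (\ref{dom}) now yields
\begin{equation}\label{energy}
 \En_h(V,\omega V)+c\,\Pi\le C_R\big(\Theta_n\|V\|_\omega+h^2\big).
\end{equation}

\emph{Part 3.} On $\Omega_n$, $|F|\le1/h$ on $D$. Distinguishing $|F|\le2$ from $|F|>2$ shows that $V^2\le3|V|+Ch^{-1}(|F|-1)_+$ there. By (\ref{poincare}),
\[
 \|V\|_\omega^2\le C\int\omega|\nabla^sV|^2+C\,\Pi
\]
up to a negligible term. So, for large $R$, Lemma \ref{lem-garding} bounds the left side of (\ref{energy}) from below by $c(\|V\|^2_\omega+\Pi)$, again up to a negligible term. Young's inequality completes the proof.
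\end{proof}

From now on, $R$ is fixed so large that Lemma \ref{lem-green} and Proposition \ref{prop-apriori} apply. In Case (I), $r_Q\le Ch\sup_Q|z|^2$. Hence
\begin{equation}\label{moment}
 \E\,\Theta_n^4\le C\delta^4 .
\end{equation}
Case (II) has the following consequence.

\begin{lemma}\label{lem-sign}
For every compact $A\subset U$, there is an $\ell$ such that it is overwhelming that $f_ng>0$ on $\{x\in A:|g(x)|\ge\ell\hb\}$.
\end{lemma}
\begin{proof}
By symmetry, consider $g\ge\ell\hb$. Cover this set by $O(\hb^{-d})$ balls of radius $\hb$ with centers $x_0$ in the set. For each center, $r_Q\le\sup_Q(1-\ell+C|z|)_+$, so $\sum\omega_Qr_Q^2\le Ce^{-c\ell}$. By Lemma \ref{lem-emp} and (B), it is overwhelming that $\eps\,\Xi_Q\le1/\ell$ for all centers and all cubes. For large $\ell$, Proposition \ref{prop-apriori} gives $|f_n-1|<1$ on all balls.
\end{proof}

\subsection{Linearization and Proof of the Theorems}

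Fix $x_0\in\Sigma$, consider Case (I), and put $v_n=(F-\phi)/\delta$. By Proposition \ref{prop-apriori} and (\ref{moment}), $\|v_n\|_\omega=O_P(1)$ and $\int_D\omega|v_n|\,d|m|=O_P(\delta)$. So the local H\"older norms of $v_n$ are $O_P(1)$. As the support of $m$ is all of $\Gamma$, it follows that
\begin{equation}\label{pinned}
 \sup\{|v_n(z)|:z\in\Gamma,\ |z|\le L\}=o_P(1)\qquad\forall\,L<\infty .
\end{equation}

\begin{proposition}\label{prop-linear}
For every $\psi\in\V_c$, $\ \B(v_n,\psi)=\xi_n(\psi)/\delta+o_P(1)$.
\end{proposition}
\begin{proof}
\emph{Part 1: Reduction.} Suppose that the support of $\psi$ avoids $\Gamma$. Then $|F|<1$ on it with probability tending to one, and the claim follows from (\ref{KKT}) and (\ref{m}). By a partition of unity, it remains to treat $\psi$ supported in a thin neighborhood of one hyperplane $\{u=t_0\}$, $t_0\in T$, in which $\phi'$ has no other zero. Then $s\ge3$.

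For supports in a fixed compact part of this neighborhood, both sides are linear functionals on $H^s$ with norm $O_P(1)$. So a dense set of $\psi$ suffices. Mollify $\psi$ in $z'$, then in $u$, and subtract the resulting trace times a cutoff in $u$. This shows that $\psi$ may be taken smooth. Since $\phi''(t_0)\ne0$ and $\phi'\in W^{2s-2,\infty}$, the quotient $\psi/\phi'$ then lies in $W^{2s-3,\infty}$, hence in $H^s$. After one more approximation, we may assume $\psi=\rho\phi'$ with $\rho\in C_c^\infty$.

Fix $\theta\in\R$, and put $t=\theta\delta$ and $\Psi_t(z)=z+t\rho(z)e_d$. For large $n$, $\Psi_t$ is a diffeomorphism which is the identity outside the support of $\rho$. We expand the inequality $J(F\circ\Psi_t)\ge J(F)$. Only a fixed finite set of cubes is involved. Since $\phi\in C^{s+1}$,
\begin{equation}\label{deform}
 F\circ\Psi_t=\phi+\delta\,(v_n+\theta\psi+\varrho_n),\qquad\|\varrho_n\|_{H^s}=O_P(1),\quad\|\varrho_n\|_\infty=o_P(1).
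\end{equation}

\emph{Part 2: The kinks.} We claim that the last term of (\ref{J}) changes by $o_P(\delta^2)$. Consider first $\bar\nu^\pm$ in place of $\nu^\pm$. By a change of variables and the continuity of $p_\pm$, the integral over the support of $\rho$ changes by a factor $1+o(1)$. By Proposition \ref{prop-apriori}, this integral is $O_P(\delta^2)$.

Next consider $\nu^\pm-\bar\nu^\pm$. The integrands before and after the deformation have the form $\delta\,(\pm v-(1\mp\phi)/\delta)_+$, with $v=v_n$ or $v=v_n+\theta\psi+\varrho_n$. After division by $\delta$, they tend to $0$ uniformly on the cubes involved, in probability. Near $\Gamma$, this follows from (\ref{pinned}) and the H\"older bound. Away from $\Gamma$, it follows from $(1\mp\phi)/\delta\to\infty$. By Lemma \ref{lem-emp}, each of these integrals is $o_P(\delta\eps)$. This proves the claim.

\emph{Part 3: The smooth terms.} By (\ref{deform}), Lemma \ref{lem-emp} and $r_Q=O(h)$,
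\[
 \xi_n(F\circ\Psi_t-F)=\theta\delta\,\xi_n(\psi)+o_P(\delta^2).
\]
The remaining part of $J(F\circ\Psi_t)-J(F)$ is
\[
 A_t=\tfrac12\En_h(F\circ\Psi_t,F\circ\Psi_t)-\tfrac12\En_h(F,F)-\int u\,(F\circ\Psi_t-F).
\]
After the substitution $y=\Psi_t(z)$, this is the integral of a quadratic polynomial in $F,\dots,\nabla^sF$ whose coefficients are smooth in $(t,h^2,y)$. Therefore
\[
 A_t=t\big(\tfrac12\dot\En(F,F)-\dot L(F)\big)+(t^2+|t|h^2)\,O\big(1+\|F\|^2_{H^s({\rm supp}\,\rho)}\big).
\]
Here $\dot L(v)=\int u\rho\,\partial_uv$, and $\dot\En$ is a symmetric bilinear form, continuous on $H^s_{\rm loc}$, with
\[
 \dot\En(v,\tilde v)=\En_0(\rho\,\partial_uv,\tilde v)+\En_0(v,\rho\,\partial_u\tilde v)\qquad\text{for }v,\tilde v\in H^{s+1}_{\rm loc}.
\]
By (\ref{m}), $\frac12\dot\En(\phi,\phi)-\dot L(\phi)=-\int\rho\phi'\,dm=0$, and
\[
 \dot\En(\phi,v)-\dot L(v)=\En_0(\rho\phi',v)-\int\rho\,\partial_uv\,dm=\B(v,\psi).
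\]
The latter identity extends by continuity to $v\in H^s_{\rm loc}$. Insert $F=\phi+\delta v_n$ and collect all terms:
\[
 0\le\frac{J(F\circ\Psi_t)-J(F)}{\delta^2}\le\theta\Big(\B(v_n,\psi)-\frac{\xi_n(\psi)}\delta\Big)+C\theta^2+o_P(1),
\]
with $C$ independent of $\theta$. Taking $\theta$ small and of either sign proves the proposition.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-process}]
Fix $z$, take $\psi_k$ and $\theta_k$ from Lemma \ref{lem-green}, and put $l_k(v)=v(z)-\B(v,\psi_k)$. This functional is continuous for $\|\cdot\|_\omega$. Fix $M$ and $k$. By weak compactness of the ball $\{\|v\|_\omega\le M\}$ and by (\ref{repr}), there is an $\eta>0$ such that $|l_k(v)|\le M\theta_k+1/k$ for all $v$ in this ball with $|v|\le\eta$ on $\Gamma\cap\{|y|\le1/\eta\}$. By (\ref{pinned}), Proposition \ref{prop-linear} and (\ref{xi}), it follows that
\[
 \Big|v_n(z)-\frac{\xi_n(G_z)}\delta\Big|\le M\theta_k+\frac1k+C\frac{\Theta_n}\delta\|\psi_k-G_z\|_{1/\omega}+o_P(1)
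\]
on $\{\|v_n\|_\omega\le M\}$. Letting $n$, $k$ and $M$ tend to infinity in this order proves (\ref{bahadur}).

As $G_z$ decays exponentially, Taylor's formula gives
\[
 \E\,\xi_n(G_z)=\frac h{2a}\int G_z(y)\,y^{\sf T}\nabla^2g(x_0)y\,dy+o(h),
\]
and $\eps^{-2}\mathrm{Cov}(\xi_n(G_z),\xi_n(G_{\tilde z}))\to a^{-2}p(x_0)\int G_zG_{\tilde z}$. The independent summands of $\xi_n(G_z)/\eps$ are bounded by $C/\sqrt{nh^d}\to0$, and $h/\eps\to\tau$. So the finite-dimensional distributions converge by Lindeberg's theorem. Tightness follows from the local H\"older bounds on $v_n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-boundary}]
By Lemma \ref{lem-sign}, it is overwhelming that $f_n(x_0+te)$ has the strict sign of $g(x_0+te)$ for $Ch\le|t|\le r$. Then a zero exists, and all zeros have $|\hat t_n|\le Ch$. Put $z=\hat t_ne/h$, whose last coordinate is $u=\hat t_n\partial_eg(x_0)/(ah)$. Then $\phi(u)=-\delta v_n(z)$. By Proposition \ref{prop-profile}(a),
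\begin{equation}\label{lower}
 |\phi(u)|\ge c\min\{|u|,1\}.
\end{equation}
So $z=O_P(\delta)$, uniformly over all zeros. The H\"older bound and (\ref{bahadur}) give $\phi'(0)u=-\xi_n(G_0)+o_P(\delta)$. Since $\int uK=0$, we have $ah\,\xi_n(K)=\hat g_n(x_0)$, and (\ref{equiv}) follows. By Lemma \ref{lem-moments},
\begin{equation}\label{ghat}
 \E\,\hat g_n(x_0)=h^2\beta(x_0)+o(h^2),\qquad nh^d\,\mathrm{Var}\,\hat g_n(x_0)\to p(x_0)\int K^2 .
\end{equation}
Correlations between distinct points tend to $0$ because $K$ decays exponentially. Lindeberg's theorem gives the remaining assertions.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-risk}]
The excess risk is $\int_A|g|\,1\{\sign f_n\ne\sign g\}\,dx$. By Lemma \ref{lem-sign}, the points at distance more than $C\hb$ from $\Sigma$ contribute $O(n^{-k})$ to its expectation, for every $k$. Write the other points as $x=x_0+te$, where $e$ is the unit normal at $x_0$ and $x_0$ lies in a fixed compact part $\Sigma'$ of $\Sigma$. The Jacobian is $1+o(1)$ and $|g(x)|=a|t|(1+o(1))$, both uniformly. So it suffices to evaluate $\int_{\Sigma'}\E\,L_n\,dS$, where
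\[
 L_n(x_0)=\int_{|t|\le C\hb}a|t|\,1\{x\in A,\ \sign f_n(x)\ne\sign g(x)\}\,dt .
\]

A wrong sign at $t$ implies $|\phi(t/h)|\le\sup_{|z|\le C}|V|$. By (\ref{lower}) and Proposition \ref{prop-apriori}, $L_n\le Ch^2\Theta_n^2$ on $\Omega_n$. Also $L_n\le Ch^2$ always, and $\hat g_n^2\le Ch^2\Theta_n^2$ by (\ref{xi}). By (\ref{moment}), both $L_n/(h\delta)^2$ and $\hat g_n^2/(h\delta)^2$ are bounded in $L_2$, uniformly on $\Sigma'$.

If $x_0\notin A$, then $L_n(x_0)=0$ for large $n$. If $x_0$ is an interior point of $A$, then (\ref{equiv}) and Lemma \ref{lem-sign} give $L_n=\hat g_n^2/(2a)+o_P(h^2\delta^2)$. By uniform integrability and (\ref{ghat}),
\[
 \E\,L_n(x_0)=\frac1{2a}\Big(h^4\beta(x_0)^2+\frac{p(x_0)\int K^2}{nh^d}\Big)+o(h^2\delta^2).
\]
Insert $h=\hb\,a^{-1/(2s+1)}$. As $S(\Sigma\cap\partial A)=0$, dominated convergence on $\Sigma'$ completes the proof.
\end{proof}

\end{document}
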